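# Two-User Caching with Uncoded Placement under Nonuniform Demands: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study caching with uncoded placement for two users with caches of size $M$, who request independently from $N$ equal-size files under a common, arbitrary popularity distribution. The main theorem of Deng and Dong states that the modified coded caching scheme (MCCS), optimized over popularity-first placements, attains their lower bound on the average rate. Their popularity-first condition orders the size of every type of cached subfile by popularity, and with this condition the theorem is false. We prove the theorem for all $N$, $M$ and popularity distributions when only the total memory given to each file is ordered. The proof is self-contained and consists of a decoding argument, a change of variables and one exchange inequality. We also show that the original statement holds for every distribution exactly when $N\le2$, $M\le1$ or $M=N$. Finally, we express the two-user tradeoff through explicit memory-rate pairs.

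## I. Introduction

Coded caching reduces the load on a shared link by letting one transmission serve several users, each of whom cancels the unwanted part with locally stored content. Maddah-Ali and Niesen introduced the original coded caching scheme (CCS) [1]. Yu, Maddah-Ali and Avestimehr removed its redundant transmissions [2]. They proved that the resulting modified coded caching scheme (MCCS) is optimal under uncoded placement when all files are equally popular.

Deng and Dong [3], [4] studied the MCCS under nonuniform popularity. They compare two optimization problems. Problem **P0** minimizes the average rate of the MCCS over *popularity-first* placements, and problem **P1** gives a lower bound for all schemes with uncoded placement. Their main result [3, Theorem 2] asserts that, for two users, **P0** attains the value of **P1**, so that the MCCS is optimal.

This assertion cannot be proved as written, because it is false. For three files with popularities $(2/3,1/6,1/6)$ and caches of two files, **P0** has value $11/36$ and **P1** has value $10/36$. The cause is the definition of popularity-first placement. In words, [3] describes it as giving more memory to more popular files. The formal constraint is stronger, since it orders each type of cached subfile separately. We show that the theorem is true, and has a short proof, under the verbal description.

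### A. Contributions

Our theorems concern two users with equal caches, files of equal size, independent and identically distributed requests, and uncoded placement.

- **The corrected theorem.** For every number of files $N$, cache size $M$ and popularity distribution, the MCCS attains the bound **P1**. It does so with a placement that gives more popular files at least as much memory (Theorem 1).
- **The range of the original statement.** Problems **P0** and **P1** have equal values for every distribution if and only if $N\le 2$, $M\le1$ or $M=N$ (Theorem 2).
- **Explicit values.** Both problems are solved by memory sharing among explicit placements (Theorem 3).

The proof of Theorem 1 relies on no outside result. The argument in [3] imports a converse bound and then exchanges individual subfile sizes, treating six classes of request sets for each of two subfile types. We instead describe each file by one number, its memory. The rate for two distinct requests becomes a symmetric nonincreasing function of two memories, and the exchange step becomes a single inequality with no cases.

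### B. Related Works

The closest work is [3]. In its treatment of unequal file sizes, it observes that the two-user MCCS rate equals the lower-bound expression for unrestricted placements [3, Theorem 5]. That result is correct, and we rederive the identity in Section IV. We therefore do not claim the optimality of the unrestricted MCCS as new. An earlier two-user optimality result, for a variant of a decentralized scheme, is reported in [5, Section I-A] (reference 23 there); we have not examined that work.

Our converse is the two-user case of the acyclic index coding argument [6]. It was applied to caching in [7] and [2], and to nonuniform demands by Sahraei, Quinton and Gastpar [5]. The last paper settles the case of two files and any number of users. It also works with the memory given to each file, and for two users its placements are those of Section VI. Two users and two files with coded placement are treated in [8].

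The popularity-first constraint comes from studies of the CCS [9], [10]. Memory sharing and file grouping for the CCS are studied in [11] and [12]. The rounding in Section VI is the standard level-set decomposition behind the Lovász extension, which [11] applies to cache placement.

### C. Organization and Notations

Section II gives the model, Section III the MCCS and its placement problem, and Section IV the converse. Section V proves the corrected theorem and determines the range of the original one. Section VI, which is not needed for those results, computes the optimal values. Section VII concludes.

*Notations:* We write $\mathcal N=\{1,\dots,N\}$, and $|W|$ is the length of $W$ in bits. The symbol $\oplus$ denotes bitwise XOR after padding the shorter string with zeros. A sum $\sum_{i\ne j}$ runs over ordered pairs of distinct files. We set $f(q)=1-(1-q)^2$.

## II. System Model

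A server holds files $W_1,\dots,W_N$, consisting of $F$ bits each. All bits are independent and uniform. Each of two users has a cache of $MF$ bits, where $M\in[0,N]$. The placement is *uncoded*: each user stores the bits at a fixed set of positions. For $\mathcal S\subseteq\{1,2\}$, let $W_{n,\mathcal S}$ be the part of $W_n$ stored by exactly the users in $\mathcal S$.

The requests $d_1,d_2$ are drawn independently from $\mathbf p$, where $p_1\ge\dots\ge p_N$. Write $\mathbf d=(d_1,d_2)$, and let $\mathcal D=\{d_1,d_2\}$ be the set of requested files. The server broadcasts a message $X_{\mathbf d}$ of $R(\mathbf d)F$ bits, which may be any function of the files. User $k$ must recover $W_{d_k}$ from $\mathbf d$, $X_{\mathbf d}$ and its cache.

The memory-rate tradeoff $R^*$ is the infimum of $\mathbb E[R(\mathbf d)]$ over all $F$ and all such schemes.

## III. Rate Minimization for the MCCS

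### A. Cache Placement

The MCCS uses subfiles of sizes $|W_{n,\mathcal S}|=a_{n,|\mathcal S|}F$. Write $\mathbf a_n=(a_{n,0},a_{n,1},a_{n,2})$ and $\mathbf a=(\mathbf a_1,\dots,\mathbf a_N)$. The placement $\mathbf a$ is *feasible* if its entries are nonnegative and

$$a_{n,0}+2a_{n,1}+a_{n,2}=1\quad(n\in\mathcal N),\qquad \sum_{n}(a_{n,1}+a_{n,2})\le M.\tag{1}$$

As in [3], we take $F$ large. Rounding the cached subfile lengths down to integers changes the rate by $O(1/F)$.

### B. Content Delivery

The server sends $W_{n,\emptyset}$ once for each $n\in\mathcal D$, together with $W_{d_1,\{2\}}\oplus W_{d_2,\{1\}}$. Each user has one term of the XOR in its cache and recovers the other, so both decode their files. The average rate is

$$\bar R(\mathbf a)=\mathbb E\Big[\sum_{n\in\mathcal D}a_{n,0}+\max_{n\in\mathcal D}a_{n,1}\Big].\tag{2}$$

### C. Cache Placement Optimization

Let $m_n=a_{n,1}+a_{n,2}$ be the memory that each user gives to $W_n$. Define

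$$\mathcal Q=\{\mathbf a:\ a_{1,l}\ge\dots\ge a_{N,l}\ \text{ for } l=1,2\},\qquad \mathcal Q'=\{\mathbf a:\ m_1\ge\dots\ge m_N\}.$$

The set $\mathcal Q$ is the popularity-first class of [3], and $\mathcal Q\subseteq\mathcal Q'$. The problem of [3] and its corrected form are

$$\mathbf{P0}:\ V_0=\min_{\text{feasible }\mathbf a\in\mathcal Q}\bar R(\mathbf a),\qquad\qquad \mathbf{P0'}:\ V_0'=\min_{\text{feasible }\mathbf a\in\mathcal Q'}\bar R(\mathbf a).$$

All minima in this paper exist by compactness.

## IV. Converse Bound for Two Users

For $K$ users, problem **P1** of [3] minimizes over all feasible placements the expectation of

$$\max_{\pi}\ \sum_{l=0}^{K-1}\sum_{i=1}^{|\mathcal D|}\binom{K-i}{l}a_{\pi(i),l},$$

where $\pi$ ranges over the orderings of $\mathcal D$. For $K=2$ the double sum is $\sum_{n\in\mathcal D}a_{n,0}+a_{\pi(1),1}$. The objective is therefore (2), and the problem reads

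$$\mathbf{P1}:\ V_1=\min_{\text{feasible }\mathbf a}\bar R(\mathbf a).$$

**Lemma 1.** *Every two-user scheme with uncoded placement satisfies $\mathbb E[R(\mathbf d)]\ge V_1$.*

*Proof.* Given the scheme, put

$$a_{n,0}=\frac{|W_{n,\emptyset}|}{F},\qquad a_{n,1}=\frac{|W_{n,\{1\}}|+|W_{n,\{2\}}|}{2F},\qquad a_{n,2}=\frac{|W_{n,\{1,2\}}|}{F}.$$

Averaging the two users' cache constraints shows that $\mathbf a$ is feasible.

Fix $\mathbf d$. Let $k$ be either user and $k'$ the other. Fix the values of all bits except those in $W_{d_k,\{k'\}}$ and in $W_{n,\emptyset}$ for $n\in\mathcal D$. User $k$ stores none of the free bits, so $X_{\mathbf d}$ determines $W_{d_k}$. The cache of user $k'$ is then known, so $X_{\mathbf d}$ determines $W_{d_{k'}}$ as well. Thus $X_{\mathbf d}$ is an injective function of the free bits, and

$$R(\mathbf d)F\ge\sum_{n\in\mathcal D}|W_{n,\emptyset}|+|W_{d_k,\{k'\}}|.$$

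In the reversed demand $\mathbf d'=(d_2,d_1)$, file $d_k$ is requested by user $k'$. Hence $R(\mathbf d')F$ obeys the same bound with $W_{d_k,\{k\}}$ in the last term. Averaging the two bounds and choosing the better $k$ gives

$$\frac{R(\mathbf d)+R(\mathbf d')}{2}\ge\sum_{n\in\mathcal D}a_{n,0}+\max_{n\in\mathcal D}a_{n,1}.$$

Since $\mathbf d$ and $\mathbf d'$ have the same distribution, $\mathbb E[R(\mathbf d)]\ge\bar R(\mathbf a)\ge V_1$. ∎

## V. Characterization of the Memory-Rate Tradeoff

### A. Expression of the Average Rate

We use the variables $m_n$ and $x_n=a_{n,1}$, so that $\mathbf a_n=(1-m_n-x_n,\ x_n,\ m_n-x_n)$. Feasibility becomes

$$0\le x_n\le\min\{m_n,1-m_n\}\quad(n\in\mathcal N),\qquad\sum_n m_n\le M,\tag{3}$$

and (2) becomes

$$\bar R(\mathbf a)=\sum_n p_n^2(1-m_n)+\sum_{i\ne j}p_ip_j\big(2-m_i-m_j-\min\{x_i,x_j\}\big).\tag{4}$$

### B. The Optimality of the MCCS

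**Theorem 1.** *For two users and any $N$, $\mathbf p$ and $M\in[0,N]$,*

$$R^*=V_1=V_0'.$$

*Thus the MCCS is optimal among schemes with uncoded placement. Moreover, it has an optimal placement with*

$$m_1\ge\dots\ge m_N,\qquad x_n=\min\{m_n,1-m_n\}\quad(n\in\mathcal N).\tag{5}$$

*Proof.* Take a minimizer of **P1**. Since (4) is nonincreasing in each $x_n$, we may raise every $x_n$ to its upper limit in (3). The term in parentheses for the pair $(i,j)$ is then $g(m_i,m_j)$, where

$$g(u,v)=\max\{1-u,\ 1-v,\ 2-2u-v,\ 2-u-2v\}.$$

This function is symmetric and nonincreasing in each argument.

Suppose that $i<j$ and $m_i<m_j$. Exchange the whole vectors $\mathbf a_i$ and $\mathbf a_j$. This preserves feasibility and lowers (4) by

$$(p_i^2-p_j^2)(m_j-m_i)+2(p_i-p_j)\sum_{n\notin\{i,j\}}p_n\big[g(m_i,m_n)-g(m_j,m_n)\big]\ \ge\ 0.$$

Finitely many such exchanges sort the memories. We obtain a minimizer of **P1** satisfying (5), so $V_0'=V_1$. The MCCS achieves this rate, and Lemma 1 gives $R^*\ge V_1$. ∎

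### C. The Range of Optimality of Popularity-First Placement

We now determine when $\mathcal Q'$ can be replaced by $\mathcal Q$, as asserted in [3, Theorem 2]. Collecting the terms in $1-m_n$, we rewrite (4) as

$$\bar R(\mathbf a)=\sum_n f(p_n)(1-m_n)-\sum_{i\ne j}p_ip_j\min\{x_i,x_j\}.\tag{6}$$

**Theorem 2.** *Consider two users, $N$ files and $M\in[0,N]$.*

1. *If $N\le2$, $M\le1$ or $M=N$, then $V_0=V_1$ for every $\mathbf p$.*
2. *If $N\ge3$ and $1<M<N$, then for $\mathbf p=(2/3,\varepsilon,\dots,\varepsilon)$ with $\varepsilon=\frac1{3(N-1)}$,*

$$V_0-V_1\ge(N-2)\,\varepsilon^2\min\{M-1,\,N-M\}>0.$$

*Proof.* 1) If $M=N$, storing every file at both users is a placement in $\mathcal Q$ with rate $0$. If $N=1$, the constraint $\mathcal Q$ is vacuous. In the other cases, start from an optimal placement satisfying (5).

If $M\le1$, then $m_n\le1/2$ for $n\ge2$, so these files have $x_n=m_n$ and $a_{n,2}=0$. Also $x_1=\min\{m_1,1-m_1\}\ge m_2$. Hence the placement lies in $\mathcal Q$.

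If $N=2$, replace both $x_1$ and $x_2$ by their minimum. This preserves (3) and the value of (6). It gives $a_{1,1}=a_{2,1}$ and $a_{1,2}\ge a_{2,2}$, so the new placement lies in $\mathcal Q$.

2) Every feasible $\mathbf a\in\mathcal Q$ has $\min\{x_i,x_j\}\le x_1\le1-m_1$. Moreover,

$$\sum_{i\ne j}p_ip_j\le1-p_1^2=\tfrac59,\qquad f(p_1)=\tfrac89,\qquad f(\varepsilon)\le2\varepsilon\le\tfrac13 .$$

By (6),

$$\bar R(\mathbf a)\ge\Big(\frac89-\frac59\Big)(1-m_1)+f(\varepsilon)\sum_{n\ge2}(1-m_n)\ge f(\varepsilon)(N-M).$$

Hence $V_0\ge f(\varepsilon)(N-M)$.

Now put $\mu=(M-1)/(N-1)$. Take $m_1=1$ and $x_1=0$, and for $n\ge2$ take $m_n=\mu$ and $x_n=\min\{\mu,1-\mu\}$. This placement satisfies (3), so (6) gives

$$V_1\le f(\varepsilon)(N-M)-(N-1)(N-2)\,\varepsilon^2\min\{\mu,1-\mu\}.$$

Subtracting the two bounds proves the claim. ∎

**Example.** Let $N=3$, $M=2$ and $\mathbf p=(2/3,1/6,1/6)$. Both users store all of $W_1$, and they store complementary halves of $W_2$ and of $W_3$:

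$$\mathbf a_1=(0,0,1),\qquad\mathbf a_2=\mathbf a_3=(0,\tfrac12,0).$$

The server sends nothing if both users request $W_1$, and half a file otherwise. The average rate is $\frac12\cdot\frac59=\frac{10}{36}$. This placement lies in $\mathcal Q'$ but not in $\mathcal Q$, because $a_{1,1}<a_{2,1}$. By the proof above, every feasible placement in $\mathcal Q$ has rate at least $f(1/6)=\frac{11}{36}$.

**Remark 1.** The example also contradicts [3, Theorem 1], which asserts that restricting **P1** to $\mathcal Q$ costs nothing for two users. The proof in [3, Appendix C] exchanges one coordinate $a_{n,l}$ between two files and recomputes $a_{n,0}$ from (1). The result need not be feasible. In the example, exchanging $a_{1,1}$ with $a_{3,1}$ gives $\mathbf a_1=(-1,\frac12,1)$. Ties in $\mathbf p$ are not the cause: $V_0$ and $V_1$ are continuous in $\mathbf p$, so the gap persists for nearby strictly decreasing distributions.

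**Remark 2.** For two users, the CCS differs from the MCCS only in sending $W_{n,\emptyset}$ twice when both users request $W_n$. Its rate is therefore at least (2), with equality for the placement in the example. So the example also contradicts the ordering property stated for the CCS in [9, Theorem 2].

## VI. Optimal Cache Placement for Two Users

For integers $0\le s\le t\le N$, define the placement $\mathbf b^{s,t}$ by

$$\mathbf b^{s,t}_n=\begin{cases}(0,0,1),& n\le s,\\ (0,\frac12,0),& s<n\le t,\\ (1,0,0),& n>t.\end{cases}$$

The first $s$ files are stored in full, the next $t-s$ are split between the users, and the rest are not stored. This placement uses memory $(s+t)/2$. By (2), its average rate is

$$r_{s,t}=\frac12\,f\Big(\sum_{s<n\le t}p_n\Big)+\sum_{n>t}f(p_n).$$

**Theorem 3.** *For two users with uncoded placement and any $N$, $\mathbf p$ and $M\in[0,N]$,*

$$R^*=\min\Big\{\sum_{s\le t}\lambda_{s,t}\,r_{s,t}\ :\ \lambda_{s,t}\ge0,\ \ \sum_{s\le t}\lambda_{s,t}=1,\ \ \sum_{s\le t}\lambda_{s,t}\frac{s+t}{2}\le M\Big\}.\tag{7}$$

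*The value $V_0$ is the same minimum with only the pairs having $s=0$ or $s=t$ allowed.*

*Proof.* For weights as in (7), the placement $\sum\lambda_{s,t}\mathbf b^{s,t}$ is feasible. Since (2) is convex in $\mathbf a$, its rate is at most $\sum\lambda_{s,t}r_{s,t}$. It lies in $\mathcal Q$ if only pairs with $s=0$ or $s=t$ are used. Hence $R^*$ and $V_0$ are at most the respective minima.

For the reverse inequality in (7), take an optimal placement satisfying (5). Let $\tau$ be uniform on $[0,\frac12)$, and set

$$\hat m_n=\begin{cases}1,& m_n\ge1-\tau,\\ \frac12,&\tau<m_n<1-\tau,\\ 0,& m_n\le\tau,\end{cases}\qquad\hat x_n=\min\{\hat m_n,1-\hat m_n\}.$$

The $\hat m_n$ are nonincreasing in $n$, so this random placement is always one of the $\mathbf b^{s,t}$. We have $\hat x_n=\frac12$ exactly when $\tau<x_n$, which has probability $2x_n$. Otherwise $\hat x_n=0$, and $\hat m_n$ is the integer nearest to $m_n$. It follows that

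$$\mathbb E[\hat m_n]=m_n,\qquad\mathbb E[\min\{\hat x_i,\hat x_j\}]=\min\{x_i,x_j\}.$$

Thus the expected memory is at most $M$, and by (6) the expected rate is $R^*$. The distribution of $(s,t)$ supplies the required weights.

For $V_0$, take a minimizer $\mathbf a$ of **P0** and put $a_{N+1,1}=a_{N+1,2}=0$. Define

$$\lambda_{0,0}=a_{1,0},\qquad\lambda_{0,t}=2(a_{t,1}-a_{t+1,1}),\qquad\lambda_{t,t}=a_{t,2}-a_{t+1,2}\qquad(t\in\mathcal N),$$

with all other weights zero. These weights are nonnegative because $\mathbf a$ is feasible and lies in $\mathcal Q$. By telescoping and (1), they sum to $1$ and $\mathbf a=\sum\lambda_{s,t}\mathbf b^{s,t}$, so they also meet the memory constraint. On $\mathcal Q$ the maximum in (2) is attained at the smallest index in $\mathcal D$, so $\bar R$ is linear there. Hence $V_0=\sum\lambda_{s,t}r_{s,t}$. ∎

For the distribution in the example, (7) gives the piecewise linear curve through the memory-rate pairs $(0,\frac{54}{36})$, $(1,\frac{22}{36})$, $(2,\frac{10}{36})$ and $(3,0)$. The curve for $V_0$ passes through $(2,\frac{11}{36})$ in place of the third pair.

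## VII. Conclusion

For two users, the MCCS attains the lower bound for uncoded placement while giving more popular files at least as much memory. Once each file is described by its memory, this ordering follows from one exchange inequality. The stronger ordering imposed in [3] excludes placements that store the most popular files in full and split less popular ones between the users. Whenever $N\ge3$ and $1<M<N$, that restriction strictly raises the optimal average rate for some popularity distribution.
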